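# Constrained Bayesian Optimization Within a Polylogarithmic Factor of the Bayes-Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with unknown constraints, the best way to divide a budget between the objective and the constraints is given by an intractable dynamic program. Existing guarantees use the maximum information gain and say nothing about the distance to this optimum. We give a polynomial-time algorithm that competes with it directly. On a search space of $N$ points, the algorithm spends $T\cdot\mathrm{polylog}(N,T)$ in expectation. After that, no adaptive policy of expected cost $T$ can noticeably change the posterior of the constrained optim um. This holds for any fixed number of constraints and signal-to-noise ratio, for all kernels, and for coupled, decoupled or multi-fidelity evaluations with arbitrary costs. Correlated constraints are allowed, and no feasibility margin is needed. We also prove a limit: under the randomized exponential time hypothesis, no comparable guarantee exists for the task of finding an arbitrary feasible point.

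## 1 Introduction

Bayesian optimization (BO) is a standard tool for maximizing expensive black-box functions. In applications such as therapy design and process control, the constraints are black boxes as well. The learner must then decide where to evaluate and which function deserves attention. Given a Gaussian process (GP) prior, the exact answer is the Bayes-optimal policy, which requires planning over all future observations.

Methods for constrained BO (CBO) replace planning with an acquisition function. COBALt (Zhang, Zhu and Chen, 2023) compares confidence widths of the objective and the constraints within regions of interest (ROIs). Its analysis gives an interval of width $\epsilon$ for the optimal value after $\tilde O(\widehat\gamma_T/\epsilon^2)$ rounds, where $\widehat\gamma_T$ sums the maximum information gains. That is the price of learning every function everywhere, whereas the optimal policy may ignore most constraints at most points. The analysis also assumes independent functions and a feasibility margin at the optimum.

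We ask whether an efficient algorithm can make this tradeoff nearly as well as the optimal policy, for every kernel. There are two obstacles. The event that a given point is optimal is not convex, since each competitor may be either worse or infeasible. It can also be very thin, since small perturbations move the optimum on a fine grid.

We overcome both by showing that the optimum has a short random *certificate*: a few comparisons whose values, once fixed, leave a smooth problem. A policy that does not measure likely certificates learns almost nothing about the optimum, however far ahead it plans. It therefore suffices to learn certificates greedily.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the algorithm and its guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Acquisition functions for CBO.** Expected improvement (Gelbart et al., 2014), Thompson sampling (Eriksson and Poloczek, 2021) and entropy search (Hernández-Lobato et al., 2016) all have constrained versions. Gelbart et al. observed that myopic improvement can stall when evaluations are decoupled. We know of no approximation guarantee against the Bayes-optimal CBO policy for any of these methods.

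**Information-gain bounds.** Following Srinivas et al. (2010), regret bounds for CBO depend on the maximum information gain (Xu et al., 2023; Zhang et al., 2023; Nguyen et al., 2024). Without constraints, Iwazaki (2025) and Takeno and Iwazaki (2026) obtain better rates for particular smooth kernels. These results do not compare with the best policy for an arbitrary prior.

**Non-myopic policies.** Lam and Willcox (2017) approximate the constrained dynamic program by rollout. Astudillo et al. (2021) show that expected improvement has an unbounded approximation ratio under unequal costs. The index policy of Xie et al. (2024) derives from a rule that is optimal for independent points.

**Greedy query strategies.** Guarantees based on adaptive submodularity (Golovin et al., 2010; Javdani et al., 2014) scale with the logarithm of the inverse prior mass of a complete hypothesis. For a discretized GP, this can be of order $N$.

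The closest predecessor is Blanc, Lange and Tan (2021). For Boolean functions of independent bits, they obtain a ratio proportional to the total influence. We follow their plan of showing that a cheap optimal strategy forces a useful single query to exist. Our observations, however, are noisy and correlated, and the total influence of the optimum can be polynomial in $N$. Certificates remove that factor. Our Lemma A.1 adapts an argument of Schramm and Steif (2010) to Gaussian measurements.

## 3 Problem Statement

Let $X$ be a set of $N\ge2$ points. The objective and constraints $g=(f,\mathcal C_1,\dots,\mathcal C_K)$ are jointly Gaussian with a known law. We write $g$ as an affine function of a standard Gaussian vector $\theta$. The optimum is
$$x^*=\arg\max\{f(x): \mathcal C_k(x)>0\text{ for all }k\},\qquad f^*=f(x^*),$$
with $x^*=\bot$ if no point is feasible. Fix a partition of $\mathbb R$ into $H\ge1$ intervals. The *target* $Z$ consists of $x^*$ and, if $x^*\neq\bot$, the interval containing $f^*$.

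The learner has a finite menu of repeatable evaluations. Evaluation $a$ costs $w_a\ge1$ and returns $A_a\theta+\xi$, where $\xi$ is fresh standard Gaussian noise. This includes reading all functions at a point, reading one function, or reading a cheap correlated surrogate.

Put $M_a=A_a^\top A_a$. After adaptively collected data $\mathbf D$, the posterior is Gaussian with covariance
$$\Sigma=\Big(I+\sum_tM_{a_t}\Big)^{-1}.$$
A *policy* chooses evaluations and a stopping time adaptively. It may be randomized and computationally unbounded. We compete with all policies of expected cost at most $T$. Probabilities include the draw of $\theta$.

## 4 The CerBO Algorithm

### 4.1 Optimality as a list of clauses

A point $x$ is optimal when it is feasible and, for every $y\ne x$,
$$f(x)-f(y)>0\quad\text{or}\quad-\mathcal C_1(y)>0\quad\text{or}\ \cdots\ \text{or}\quad-\mathcal C_K(y)>0 .$$
Call each inequality $\ell(\theta)>0$ a *literal* and each disjunction a *clause*. Feasibility of $x$ and the interval containing $f(x)$ give clauses with one literal. The event $x^*=\bot$ has one clause per point.

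Up to null sets, each *cell* $\{Z=\zeta\}$ is thus a conjunction of clauses, and **each clause has at most one literal from each function**. We simplify away deterministic literals, so each literal has a gradient $\phi_\ell\ne0$. The number of cells and the total number of literals are both at most $S=2(K+2)N^2H$.

### 4.2 Certificate identification

Fix an integer $m$. Given $\theta$, scan the clauses of its cell in a fixed order, starting from the subspace $V=\{0\}$.

Let $\sigma_V(\ell)=\operatorname{dist}(\phi_\ell,V)$. This is the prior standard deviation of $\ell$ given the literals kept so far. The margin of the current clause $c$ is
$$\Delta_c=\max_{\ell\in c}\frac{\max\{\ell(\theta),0\}}{\sigma_V(\ell)},$$
where $0/0=0$ and $r/0=\infty$ for $r>0$.

*Keep* $c$ with probability $\operatorname{sech}^2(m\Delta_c)$, and in that case add the gradients of all its literals to $V$. If $m$ clauses have been kept, stop and declare an *overflow*. The certificate $\omega$ consists of $Z$ and the kept clauses. It determines the final subspace $V$.

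Informally, the scan retains competitors that nearly beat the optimum and are not explained by earlier ones. It resembles online row sampling (Cohen et al., 2016).

### 4.3 The acquisition function

For a subspace $V$ with orthonormal basis $U$, the information that evaluation $a$ provides about $U^\top\theta$ is
$$I(a,V)=\frac12\log\frac{\det(U^\top\Sigma U)}{\det\big(U^\top(\Sigma^{-1}+M_a)^{-1}U\big)} .$$
We average over the certificate of a posterior sample and divide by the cost:
$$\alpha(a)=\mathbb E[I(a,V)\mid\mathbf D]/w_a .$$
The scan always uses prior standard deviations. Running a procedure on posterior samples to choose evaluations follows Neiswanger et al. (2021).

> **Algorithm 1: Certificate-based BO (CerBO)**
>
> **Input:** prior, evaluation menu, integer $m$, threshold $\lambda$.
> 1. Draw posterior samples and compute their certificates.
> 2. Estimate every $\alpha(a)$ by its sample average.
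> 3. If the largest estimate exceeds $\lambda/2$, perform that evaluation, update the posterior and go to step 1.
> 4. Return the posterior and the optimum $\tilde x$ of a fresh posterior sample.

## 5 Theoretical Analysis

**Assumption 1.** There is a positive semidefinite block-diagonal matrix $\mathsf D$, with one block per function, such that $\mathsf D\preceq\operatorname{Cov}(g)\preceq\chi^2\mathsf D$ for some $\chi\geq 1$.

Independent GPs have $\chi=1$, whatever their means and kernels. For a multi-task GP with covariance $\mathsf B\otimes\mathsf K$, one can take $\chi^2$ to be the condition number of the task correlation matrix.

**Assumption 2.** Almost surely, $f$ has no ties and no constraint value equals zero.

**Assumption 3.** $\|M_a\|\le\kappa$ for every $a$.

For point evaluations of independent GPs, $\kappa$ is the largest ratio of prior variance to noise variance.

Given $T\ge1$ and $\delta\in(0,1/2]$, set $B=K+1$ and
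$$\eta=\frac{\delta}{20B4^B},\qquad L=\log\frac{4S}{\eta},\qquad m=\Big\lceil\frac{32\chi L^2}{\eta}\Big\rceil,\qquad \lambda=\frac{m^{-24}}{2(1+\kappa)T}.$$

The first lemma says that certificates are short.

**Lemma 1.** *Under the prior, the scan overflows with probability at most $\delta/4$.*

The second says that the one-step acquisition value controls all multi-step plans. For further data $\mathbf D'$, let $d(\mathbf D,\mathbf D')$ be the total variation distance between $\mathbb P(Z\in\cdot\mid\mathbf D)$ and $\mathbb P(Z\in\cdot\mid\mathbf D,\mathbf D')$.

**Lemma 2.** *Fix data $\mathbf D$. If a policy collects $\mathbf D'$ at conditional expected cost $T'$, then*
$$\mathbb E[d(\mathbf D,\mathbf D')\mid\mathbf D]\le\mathbb P(\text{overflow}\mid\mathbf D)+10m^2\Big(2(1+\kappa)\,T'\max_a\alpha(a)\Big)^{1/8}.$$

Together they give the main result.

**Theorem 1.** *Under Assumptions 1–3, CerBO collects data $\mathbf D$ at expected cost at most*
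$$(1+\kappa)\Big(\frac{2^K\chi\log(2NH)}{\delta}\Big)^{C}\,T\log(2+\kappa T),$$
*where $C$ is a universal constant. For every policy that then collects further data $\mathbf D'$ at expected cost at most $T$,*
$$\mathbb E\,d(\mathbf D,\mathbf D')\le\delta .$$
*The number of arithmetic operations and random draws is polynomial in the input size, $m$, $\kappa$ and $T$.*

The competing policy may ignore $\mathbf D$, so it may be the Bayes-optimal policy for any task.

**Corollary 1.**

*(a) Let a loss with values in $[0,1]$ depend on a decision and on $Z$. The Bayes risk given $\mathbf D$ exceeds the best risk attainable at expected cost $T$ by at most $\delta$. In particular, this holds for identifying $x^*$.*

*(b) Let $\mathcal G$ be any set of acceptable answers determined by $\theta$. Suppose a policy of expected cost $T$ returns an ROI $R$ with $\mathbb P(x^*\in R\subseteq\mathcal G)\ge1-p$. Then $\mathbb P(\tilde x\in\mathcal G)\ge1-2p-\delta$.*

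*(c) Suppose the functions are independent, share a kernel and a noise variance $\sigma^2$, and each evaluation reads all of them at a chosen point for unit cost. Suppose some policy of expected cost $T_0$ returns a feasible $\epsilon$-optimal point with probability at least $1-\delta$. Take $T=T_0+\lceil\sigma^2/\epsilon^2\rceil$. With probability at least $1-7\delta$, the simple regret and all constraint violations of $\tilde x$ are $O\big(\epsilon\,\delta^{-1}\log^{3/2}(BN/\delta)\big)$.*

Parts (a) and (b) cover both goals of Zhang et al. (2023).

- **An interval for $f^*$.** Use intervals of length $\epsilon$ on a range that contains all values of $f$ with probability $1-\delta$. If any policy of cost $T$ finds an interval of width $\epsilon$ with coverage $1-p$, then $\mathbf D$ yields one of width $2\epsilon$ with coverage $1-p-2\delta$.
- **Small regret on an ROI.** Take $\mathcal G$ to be the feasible $\epsilon$-optimal points. If the optimum lies on a constraint boundary, $\mathcal G$ may instead allow a tolerance.

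Any cost bound proved for another algorithm on these tasks can be substituted for $T$.

Part (b) asks the competitor to retain the optimum, and part (c) allows a loss in accuracy. Some such condition is necessary.

**Theorem 2.** *Assume the randomized exponential time hypothesis (ETH). There is a constant $c'$ such that no algorithm running in time $\mathrm{poly}(N,T)$ has the following guarantee. Whenever some policy of cost $T$ returns a feasible $\epsilon$-optimal point with probability $0.99$, the algorithm does so with probability $0.01$ at expected cost*
$$N^{1/(\log\log N)^{c'}}\,T .$$
*This holds with two independent constraints, unit-cost coupled point evaluations and $\kappa\le2$.*

## 6 Conclusion

For a fixed number of constraints, greedy learning of certificates matches the Bayes-optimal policy for locating the constrained optimum, at a polylogarithmic overhead. Two facts drive the result: certificates are short, and a policy that avoids measuring them learns almost nothing about the optimum. The main remaining question is whether the dependence on $K$ can be made polynomial.

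## A Proofs

Throughout, $\gamma$ is the standard Gaussian measure and $\varphi$ is its density. A policy's data include its random seed.

### A.1 Proof of Lemma 1

We construct a perturbation that rarely leaves the cell, but would often falsify a clause of a long certificate.

Write $g=g_0+\mathsf D^{1/2}u$, where $u=(u_1,\dots,u_B)$ is standard Gaussian and independent of the Gaussian vector $g_0$. The scan depends on $\theta$ only through $g$. Condition on $g_0$.

Each literal is now an affine function of a single block $u_k$, with gradient $v_\ell\ne0$. Let $\tau(\ell)$ be the distance from $v_\ell$ to the span of these gradients over previously kept literals. Every linear combination of literals has prior variance at most $\chi^2$ times its variance given $g_0$. Hence
$$\sigma_V(\ell)\le\chi\,\tau(\ell).\tag{1}$$

**Step 1: sections have few thin directions.** Fix all blocks except $u_k$. The section $A_\zeta$ of each cell is a convex polyhedron. Let $q_\zeta$ be its Gaussian measure. When $q_\zeta>0$, let $b_\zeta$ and $\Gamma_\zeta$ be the mean and covariance of $u_k$ given $A_\zeta$.

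We use two standard facts. A standard Gaussian conditioned on a convex set has covariance $\Gamma_\zeta\preceq I$ (Brascamp and Lieb, 1976). A nonnegative log-concave random variable has standard deviation at most its mean (Barlow et al., 1963).

Jensen's inequality applied to $e^{\langle b_\zeta,u_k\rangle}$ gives $|b_\zeta|^2\le2\log(1/q_\zeta)$. By the law of total covariance,
$$\sum_\zeta q_\zeta\operatorname{tr}(I-\Gamma_\zeta)=\sum_\zeta q_\zeta|b_\zeta|^2\le2\log S\le 2L.\tag{2}$$
The trace here is a centered version of the convex influence of De et al. (2022).

Let $\Pi$ project onto the eigenvectors of $\Gamma_\zeta$ with eigenvalue at least $1/2$. It depends only on $\zeta$ and the other blocks. Let $r_k$ be its corank. Since $r_k\le2\operatorname{tr}(I-\Gamma_\zeta)$, inequality (2) gives $\mathbb E r_k\le4L$.

Consider a facet of $A_\zeta$ with outer unit normal $\mathsf n$. For $y$ on that facet, $\langle y-b_\zeta,\mathsf n\rangle$ is the conditional mean distance to its hyperplane. That distance is nonnegative and log-concave, so its mean is at least $(\mathsf n^\top\Gamma_\zeta\mathsf n)^{1/2}\ge|\Pi\mathsf n|/\sqrt2$. The divergence theorem for the field $(y-b_\zeta)\varphi(y)$ yields
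$$\int_{\partial A_\zeta}|\Pi\mathsf n|\,\varphi\le\sqrt2\,q_\zeta\operatorname{tr}(I-\Gamma_\zeta).\tag{3}$$

**Step 2: a move that usually stays in the cell.** For an independent standard Gaussian $\xi$, define
$$u_k(s)=(I-\Pi)u_k+\Pi(u_k\cos s+\xi\sin s),\qquad s_0=\eta/(2L).$$
We use the rotation argument of Pisier and Ledoux (see Ledoux, 1994). For fixed $\Pi$ and $u_k\sim\gamma$, each $u_k(s)$ is standard Gaussian and is independent of its velocity, which has law $N(0,\Pi)$. For Lipschitz $F$, it follows that
$$\mathbb E|F(u_k(s_0))-F(u_k)|\le s_0\,\mathbb E|\Pi\nabla F(u_k)|.$$
Take $F=(1-\operatorname{dist}(\cdot,A_\zeta)/r)_+$ and let $r\to0$. By (2) and (3), the move $u_k\mapsto u_k(s_0)$ changes the cell with probability at most $2s_0L=\eta$.

Apply this move to blocks $1,\dots,B$ in turn, computing each $\Pi$ at the current point. *Kill* the process when it leaves its cell. For each fixed $\zeta$ the move preserves $\gamma$. By induction, the law of the surviving point is dominated by $\gamma$. At every step $k$ we therefore have:

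- The killing probability is at most $\eta$.
- $\mathbb E[r_k\mathbf 1_{\text{alive}}]\le4L$.
- With probability at most $2Se^{-L}\le\eta$, the process is alive and some literal of its cell in block $k$ has $|\langle\Pi v_\ell,u_k\rangle|>\sqrt{2L}\,|\Pi v_\ell|$. Call this event *large drift*.

The last bound is a union bound over cells and their literals. It uses that, for fixed $\zeta$, the projection $\Pi$ does not depend on $u_k$.

**Step 3: most kept literals are easy to falsify.** Let $\mathcal O$ be the event that all of the following hold at the initial point:

- The scan overflows.
- Every kept clause has $\Delta_c\le L/(2m)$.
- Every literal has $|\ell|\ge\eta|v_\ell|/S$.

The second condition fails with probability at most $4Se^{-L}=\eta$, because $\operatorname{sech}^2t\le4e^{-2t}$. The third fails with probability at most $\eta$, by the bound on the Gaussian density.

Call a kept clause *exceptional at step $k$* if it has a literal in block $k$ with $\ell>\frac14\sin s_0\,|\Pi v_\ell|$. Block $k$ has not yet moved, so $\ell$ has its initial value.

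For such a literal put $a=v_\ell/\tau(\ell)$. On $\mathcal O$, inequality (1) gives $\tau(\ell)\ge2m\ell/(\chi L)>0$. Using $\sin s_0\ge\eta/(4L)$, we get
$$|\Pi a|\le\frac{8\chi L^2}{m\eta}\le\frac14,\qquad |a|\le\frac S\eta .$$

Suppose $e$ clauses are exceptional. Each of their vectors $a$ is at distance at least 1 from the span of its predecessors. They therefore span a parallelepiped of $e$-dimensional volume at least 1.

The map $\Pi+\frac{\eta}{4S}(I-\Pi)$ sends each $a$ to a vector of length at most $1/2$. It multiplies volumes by at least $(\eta/4S)^{r_k}$. Hadamard's inequality gives
$$e\le r_k\log_2(4S/\eta)\le1.5Lr_k .$$

Choose $c$ uniformly among the $m$ kept clauses, independently of the moves. The probability that $\mathcal O$ holds, the process is alive and $c$ is exceptional at step $k$ is at most $6L^2/m\le\eta$.

**Step 4: conclusion.** Step $k$ changes a literal in its block to
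$$\ell-(1-\cos s_0)\langle\Pi v_\ell,u_k\rangle+\sin s_0\,\langle\Pi v_\ell,\xi\rangle .$$
We have $(1-\cos s_0)\sqrt{2L}\le\frac14\sin s_0$. Suppose $c$ is not exceptional and the drift is not large. Then its literal in block $k$ ends up nonpositive with conditional probability at least $\mathbb P(N(0,1)\le-1/2)>1/4$.

Let $F_k$ be the event that one of the following holds: the process was already killed; $c$ is exceptional at step $k$; the drift is large at step $k$; or $c$ has no true literal in block $k$ after the step. Given the past, $F_k$ has probability at least $1/4$.

A point that survives all $B$ steps satisfies $c$. So on $\bigcap_kF_k$, some step has a killing, an exception or a large drift. Hence
$$4^{-B}\,\mathbb P(\mathcal O)\le3B\eta .$$
The overflow probability is at most $2\eta+3B4^B\eta\le\delta/4$. ∎

### A.2 Adaptive measurements of a smooth density

For a fixed policy, let $\mathbb P_\nu$ be the law of its data when $\theta\sim\nu$. Put $M=\sum_tM_{a_t}$ and $Q=I-(I+M)^{-1}$. Then $0\preceq Q\preceq I$ and $Q\preceq M$.

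**Lemma A.1.** *Let $\nu=\psi^2\gamma$ be a probability measure with $\psi$ Lipschitz, and let $J=4\,\mathbb E_\gamma[\nabla\psi\nabla\psi^\top]$. Every policy with a bounded number of evaluations satisfies*
$$\mathrm{TV}(\mathbb P_\nu,\mathbb P_\gamma)\le2\big(\operatorname{tr}J\cdot\mathbb E_\gamma\operatorname{tr}(QJ)\big)^{1/4}.$$

*Proof.* Work under $\gamma$. Given the data, $\theta=\mu+\Sigma^{1/2}Y$, where $\Sigma=I-Q$ and $Y$ is standard Gaussian. Draw $\mu'\sim N(0,Q)$ conditionally independently of $Y$, and put $\theta'=\mu'+\Sigma^{1/2}Y$. Then $\theta'$ is standard Gaussian and independent of the data.

The likelihood ratio $d\mathbb P_\nu/d\mathbb P_\gamma$ is $\Lambda=\mathbb E[\psi(\theta)^2\mid\text{data}]$, while $\mathbb E[\psi(\theta')^2\mid\text{data}]=1$. The Hellinger bound and the conditional triangle inequality give
$$\mathrm{TV}\le\|\sqrt\Lambda-1\|_2\le\|\psi(\theta)-\psi(\theta')\|_2 .$$

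Let $\psi_k$ be the degree-$k$ Hermite component of $\psi$. Its $k$th derivative is a constant symmetric tensor $\mathsf T$, and $\|\psi_k\|_2^2=|\mathsf T|^2/k!$. Put $W_k=\mathbb E[\nabla\psi_k\nabla\psi_k^\top]$. Then $\sum_kW_k=J/4$ and $\operatorname{tr}W_k=k\|\psi_k\|_2^2$.

Given the data and $\mu'$, both $\psi_k(\theta)$ and $\psi_k(\theta')$ are polynomials in $Y$ with $k$th derivative $(\Sigma^{1/2})^{\otimes k}\mathsf T$. They therefore have the same degree-$k$ Hermite component $h_k$ in $Y$. By Pythagoras,
$$\|\psi_k(\theta)-h_k\|_2^2=\|\psi_k(\theta')-h_k\|_2^2=\frac{\mathbb E\langle\mathsf T,(I-\Sigma^{\otimes k})\mathsf T\rangle}{k!}\le\mathbb E\operatorname{tr}(QW_k).$$
The last step applies $1-\prod_i(1-q_i)\le\sum_iq_i$ in an eigenbasis of $Q$.

Let $b=\frac14\mathbb E\operatorname{tr}(QJ)$ and $e=\frac14\operatorname{tr}J$. Apply Cauchy–Schwarz to degrees $1,\dots,D$. The remaining degrees have total squared norm at most $e/(D+1)$. Thus
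$$\|\psi(\theta)-\psi(\theta')\|_2\le2\sqrt{Db}+2\sqrt{e/(D+1)} .$$
Take $D=\lfloor\sqrt{e/b}\rfloor$, or let $D\to\infty$ if $b=0$. ∎

### A.3 Proof of Lemma 2

Let $\omega$ be the certificate of the true $\theta$, computed with independent coins.

**Step 1: the certificate is smooth orthogonally to $V$.** Fix an outcome $o$ without overflow. It determines every subspace met in the scan. Its probability given $\theta$ is, almost everywhere,
$$p_o(\theta)=\mathbf 1[\text{all kept clauses hold}]\prod_{c\text{ kept}}\operatorname{sech}^2(m\Delta_c)\prod_{c\text{ not kept}}\tanh^2(m\Delta_c).$$
No indicator is needed for the other clauses, since a false clause has $\Delta_c=0$.

On each *fiber* $z+V^\perp$, the indicator is constant. Each $\Delta_c$ is either 1-Lipschitz or identically infinite there. So $\sqrt{p_o}$ is Lipschitz on each fiber.

Now consider a run of the scan. For a scanned clause with finite margin, let $\ell$ be the literal attaining it, which is almost surely unique. Let $e_c$ be the component of $\phi_\ell$ orthogonal to the current subspace, divided by $\sigma_V(\ell)$. Let $s_c$ be the derivative in $\Delta_c$ of the log-probability of the decision taken. Put $G=\sum_cs_ce_c$.

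Without overflow, the derivative of $\log p_\omega$ in a direction $v\perp V$ is $\langle G,v\rangle$.

Given $\theta$ and the earlier decisions, $s_c$ has mean zero. With $p(\Delta)=\operatorname{sech}^2(m\Delta)$, its variance is
$$\frac{(p')^2}{p(1-p)}=4m^2p .$$
The vectors $e_c$ of kept clauses are orthonormal and lie in $V$. Writing $P$ for the projection onto $V$, we obtain
$$\mathbb E[GG^\top\mid\theta]=4m^2\,\mathbb E\Big[\sum_{c\text{ kept}}e_ce_c^\top\,\Big|\,\theta\Big]\preceq4m^2\,\mathbb E[P\mid\theta],\qquad\mathbb E[|G|^2\mid\theta]\le4m^3.\tag{4}$$

**Step 2: passing to the posterior.** Condition on $\mathbf D$ from now on, and change coordinates so that the posterior is standard Gaussian. This replaces $V$, $G$ and $M_a$ by $\Sigma^{1/2}V$, $\Sigma^{1/2}G$ and $\Sigma^{1/2}M_a\Sigma^{1/2}$. We keep the old names, and $P$ now projects onto the new $V$.

Since $\Sigma\preceq I$, the matrix $\Sigma^{1/2}P_{\rm old}\Sigma^{1/2}$ has norm at most 1 and range in the new $V$. It is therefore dominated by the new $P$. So both inequalities in (4) remain valid, as do Assumption 3 and smoothness on fibers.

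By martingale convergence, we may truncate the policy after finitely many evaluations. Let $\bar M=\mathbb E_\gamma M$ and $\rho=\operatorname{tr}(\bar M\,\mathbb EP)$.

From $-\log\det(I-A)\ge\operatorname{tr}A$ and $I-(I+M_a)^{-1}\succeq M_a/(1+\kappa)$, we get
$$I(a,V)\ge\frac{\operatorname{tr}(M_aP)}{2(1+\kappa)} .$$
Weight this by the expected number of uses of each $a$ and sum:
$$\rho\le2(1+\kappa)\,T'\max_a\alpha(a).\tag{5}$$
We may assume $\rho\le1$, since otherwise the lemma is trivial.

Let $z=P\theta$. For a value $(o,z)$ of $(\omega,z)$, let $\gamma_{o,z}$ be the standard Gaussian on the fiber $z+V^\perp$. The conditional law of $\theta$ is $\nu_{o,z}\propto p_o\gamma_{o,z}$. Since $\omega$ determines $Z$, convexity of total variation gives
$$\mathbb E\,d(\mathbf D,\mathbf D')\le\mathbb E\,\mathrm{TV}(\mathbb P_{\nu_{\omega,z}},\mathbb P_\gamma).$$
Overflowing outcomes contribute at most their probability. For the others we pass through $\mathbb P_{\gamma_{\omega,z}}$.

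**Step 3: comparing $\gamma_{o,z}$ with $\gamma$.** Fix $(o,z)$. For $\vartheta\sim\gamma$, put $v=z-P\vartheta\in V$. Then $\vartheta+v\sim\gamma_{o,z}$.

By the chain rule, the relative entropy between the data laws at $\vartheta$ and $\vartheta+v$ is
$$\tfrac12v^\top\mathbb E_\vartheta[M]\,v\le\tfrac12|v|^2\operatorname{tr}(P\,\mathbb E_\vartheta M).$$
Pinsker's inequality and Cauchy–Schwarz give
$$t_{o,z}:=\mathrm{TV}(\mathbb P_{\gamma_{o,z}},\mathbb P_\gamma)\le\tfrac12\sqrt{(|z|^2+\dim V)\operatorname{tr}(\bar MP)} .$$

There are at most $(S+1)^{m+1}$ outcomes. Each has $\dim V\le Bm$, so its projection satisfies $\mathbb E_\gamma e^{|P\theta|^2/4}\le2^{Bm/2}$. Summing over outcomes and applying Jensen's inequality,
$$\mathbb E[|z|^2+\dim V]\le4(m+1)\log(S+1)+3Bm\le m^2 .$$
Hence $\mathbb E\,t_{\omega,z}\le\frac12m\sqrt\rho$.

**Step 4: comparing $\nu_{o,z}$ with $\gamma_{o,z}$.** Put
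$$j=\mathbb E[|G|^2\mid o,z],\qquad h=\mathbb E[G^\top\bar MG\mid o,z].$$
By (4), their averages over $(\omega,z)$ satisfy $\mathbb Ej\le4m^3$ and $\mathbb Eh\le4m^2\rho$.

Apply Lemma A.1 on the fiber. There
$$J=\mathbb E[(I-P)GG^\top(I-P)\mid o,z],$$
so $\operatorname{tr}J\le j$ and $\operatorname{tr}(QJ)\le\min\{j,\operatorname{tr}(MJ)\}$. Changing the law of the data from $\mathbb P_{\gamma_{o,z}}$ to $\mathbb P_\gamma$ gives
$$\mathbb E_{\gamma_{o,z}}\operatorname{tr}(QJ)\le\operatorname{tr}(\bar MJ)+j\,t_{o,z}\le2h+j\big(2\operatorname{tr}(\bar MP)+t_{o,z}\big).$$
By Lemma A.1 and Hölder's inequality, this comparison contributes on average at most
$$2(2\,\mathbb Ej\,\mathbb Eh)^{1/4}+2(\mathbb Ej)^{1/2}\big(2\rho+\tfrac12m\sqrt\rho\big)^{1/4}\le5m^{5/4}\rho^{1/4}+4m^{7/4}\rho^{1/8}.$$
Together with Step 3, the total is at most $10m^2\rho^{1/8}$. Now apply (5). ∎

### A.4 Proof of Theorem 1

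**Running time.** Each $I(a,V)$ is at most the information that $a$ provides about all of $\theta$. Over $t$ evaluations, the latter sums to at most $\frac12\dim\theta\cdot\log(1+\kappa t)$. Every performed evaluation contributes more than $\lambda/2$ to this sum. So the number of rounds has a deterministic polynomial bound.

Also $0\le I(a,V)\le Bm\log(1+\kappa)$. Let $\mathcal E$ be the sum over rounds of the largest error in the estimates of $w_a\alpha(a)$. Polynomially many samples per round ensure $\mathbb E\mathcal E\le\lambda\delta/8$. We fix such a sample size.

**Cost.** Let $W$ be the total cost, which also bounds the number of evaluations. Let $V$ be the certificate subspace of the true $\theta$, with basis $U$. By the selection rule and the tower property,
$$\frac\lambda2\,\mathbb EW\le\mathbb E\mathcal E+\mathbb E\sum_tI(a_t,V).$$
The sum telescopes to
$$-\tfrac12\log\det(U^\top\Sigma_{\rm final}U)\le\tfrac{Bm}2\log(1+\kappa W).$$
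With $A=Bm/\lambda$, Jensen's inequality gives $\mathbb EW\le1+A\log(1+\kappa\,\mathbb EW)$. Since $\log(1+\kappa x)\le\log(1+2\kappa A)+x/(2A)$,
$$\mathbb EW\le2+2A\log(1+2\kappa A).$$
Here $A=2Bm^{25}(1+\kappa)T$, and $m$ is polynomial in $2^K\chi\log(2NH)/\delta$. This proves the cost bound.

**Accuracy.** By Markov's inequality, $\mathcal E\le\lambda/2$ except with probability $\delta/4$. In that case $\max_a\alpha(a)\le\lambda$ at termination.

The competitor's conditional expected cost has mean at most $T$. Lemmas 1 and 2 and Jensen's inequality give
$$\mathbb E\,d(\mathbf D,\mathbf D')\le\frac\delta4+\frac\delta4+10m^2(m^{-24})^{1/8}\le\delta .\qquad∎$$

### A.5 Proof of Corollary 1

Run the competitor on the same $\theta$ with fresh noise, ignoring $\mathbf D$. Let $\tilde Z$ be the target of a fresh sample from the posterior given $\mathbf D$. By Theorem 1, the laws of $(\mathbf D,\mathbf D',Z)$ and $(\mathbf D,\mathbf D',\tilde Z)$ are within $\delta$ in total variation.

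**(a)** Given $\mathbf D$, the competitor's decision is independent of $\tilde Z$. Its expected loss against $\tilde Z$ is therefore at least our Bayes risk. That loss is also within $\delta$ of the competitor's true risk.

**(b)** We have $\mathbb P(\tilde x\notin R)\le p+\delta$ and $\mathbb P(R\not\subseteq\mathcal G)\le p$.

**(c)** Let the competitor evaluate its output $\hat x$ another $\lceil\sigma^2/\epsilon^2\rceil$ times. Under its posterior, the functions are independent and have a common standard deviation $s(x)$, with $s(\hat x)\le\epsilon$. Put $\beta=\sqrt{2\log(BN/\delta)}$, and let $\hat f$ be the posterior mean of $f(\hat x)$.

With probability at least $1-2\delta$, the competitor succeeds and every function value lies within $\beta s(x)$ of its posterior mean. In that case $|f^*-\hat f|\le(1+\beta)\epsilon$.

We use Nazarov's inequality (Chernozhukov et al., 2017). Take at most $N$ jointly Gaussian variables with arbitrary means and standard deviations at least $\varsigma$. Their maximum lies in a given interval of length $r$ with probability at most $r(\sqrt{2\log N}+2)/\varsigma$.

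Set $\varsigma=2(1+\beta)(2+\beta)\epsilon/\delta$. Condition on the data and the constraints, and apply the inequality to $f$ on the feasible points with $s(x)>\varsigma$. It shows that $s(x^*)\le\varsigma$ outside a further event of probability $\delta$.

Define upper confidence bounds as the posterior mean plus $\beta s(x)$. Let $R$ contain the points $x$ such that:

- $s(x)\le\varsigma$;
- every constraint has a nonnegative upper bound at $x$;
- the upper bound for $f(x)$ is at least $\hat f-(1+\beta)\epsilon$.

With probability at least $1-3\delta$, the set $R$ contains $x^*$, and all its points have regret and violations at most $2(1+\beta)\epsilon+2\beta\varsigma$. Apply (b) with $p=3\delta$. ∎

### A.6 Proof of Theorem 2

Manurangsi (2017) proves the following for some constant $c>0$, with $h=n^{1/(\log\log n)^c}$. Under ETH, no polynomial-time algorithm, given an $n$-vertex graph and $k$, distinguishes these two cases:

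- The graph has a $k$-clique.
- Every $k$ vertices span at most $\binom k2/h$ edges.

The same reduction excludes randomized algorithms under randomized ETH. We may assume $k\ge\sqrt h$, since otherwise graphs of the second kind have no edges.

**Construction.** Put $q=(\log n)/k^2$ and $r=\lceil\log^4n\rceil$. Define $t$ by $\mathbb P(N(0,1)>t)=q$, so that $1\le t=O(\sqrt{\log n})$. Give each vertex $v$ independent unknown vectors $\theta_v,\theta'_v\sim N(0,I_r)$.

For each edge $e=uv$ with $u<v$ and each $j\le\lceil1/q\rceil$, draw independent public vectors $a_{ej},b_{ej}\sim N(0,I_r/r)$. Create a point $(e,j)$ with
$$\mathcal C_1=\langle a_{ej},\theta_u\rangle-t,\qquad\mathcal C_2=\langle b_{ej},\theta'_v\rangle-t .$$
Add probe points $(v,i)$ for $i\le r$, with $\mathcal C_1=\theta_{v,i}-n$ and $\mathcal C_2=\theta'_{v,i}-n$. Let $f$ be deterministic with distinct values in $[0,\epsilon]$, so every feasible point is $\epsilon$-optimal. Use unit noise. Then $n\le N\le n^5$ for large $n$.

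With probability $1-o(1)$, no probe is feasible, and the squared norms of all these vectors are within a factor $1\pm1/\log n$ of their means. In particular $\kappa\le2$.

Changing the variance by such a factor, or the threshold by $1/t$, changes the tail probability $q$ by a constant factor. Given the unknown vectors, the number of indices $j$ satisfying one endpoint's constraint on a given edge is therefore binomial with bounded mean. With probability $1-o(1)$, all these counts are at most $\log n$.

**If there is a $k$-clique.** Evaluate each probe of the clique $\lceil\log^3n\rceil$ times, at total cost $T=k\cdot\mathrm{polylog}\,n$. With probability $1-o(1)$, this estimates every constraint on the clique's edges to within $1/t$.

The estimated vertex vectors are independent of the public vectors and satisfy the same norm bounds. Given them, each point $(e,j)$ in the clique has both estimates above $1/t$ independently, with probability $\Omega(q^2)$. The expected number of such points is $\Omega(k^2q)=\Omega(\log n)$. So one exists, and is feasible, with probability $1-o(1)$.

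By Markov's inequality, a $1-o(1)$ fraction of the constructed instances admit a policy of cost $T$ with success probability $0.99$.

**If all $k$-subgraphs are sparse.** Consider any policy making at most $kh^{1/3}$ evaluations. Reveal $(\theta_v,\theta'_v)$ to it, one vertex at a time, when it first evaluates or outputs a point involving $v$. At most $4kh^{1/3}$ vertices are revealed. By averaging over $k$-subsets, they span $O(k^2h^{-1/3})$ edges.

When the second endpoint of an edge is revealed, its vectors are independent of the past. Suppose the first endpoint satisfies its constraint for at most $\log n$ indices. Then the edge carries a feasible point with conditional probability $O(q\log n)$. The probability of returning a feasible point is thus
$$o(1)+O(h^{-1/3}\log^2n)=o(1).$$

**The distinguisher.** Take $c'=c+1$. Simulate the supposed algorithm with input $T$, stop it after $kh^{1/3}$ evaluations, and accept if it has returned a feasible point.

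In the clique case its promised expected cost is $o(kh^{1/3})$, so we accept with probability at least $0.01-o(1)$. In the sparse case we accept with probability $o(1)$. Repetition distinguishes the two cases, a contradiction. ∎

## B Discussions

**Comparability.** The margins and the acquisition function are dimensionless. Changing the units of the objective or of a constraint does not change the algorithm.

**Other targets.** The proofs use only the clause structure of Section 4.1, so Theorem 1 holds for any target of that form, with $\log S$ in place of $\log(2NH)$. Assumption 1 enters only through Lemma 1. Lemma 2 holds under arbitrary correlations, and its overflow term can be estimated by simulation.

**Limitations.**

1. The overhead is exponential in $K$ and polynomial in $1/\delta$, and the exponent $C$ is large. Theorem 1 establishes approximability and does not suggest practical parameter values. We report no experiments.
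2. The prior must be known, and a continuous domain must be discretized. The grid size enters the cost logarithmically and the running time polynomially.
3. Noiseless evaluations are not covered. Neither are perfectly correlated constraints, such as upper and lower bounds on the same quantity.
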